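# A Short Proof of Consistency for Gaussian Deconvolution by Derivatives

Claude

*Autonomous unpublished manuscript*

### Abstract

Cho and Park (1996) estimate a density observed through additive Gaussian error by a damped linear combination of kernel estimates of derivatives. We give a short proof of their theorems on asymptotic unbiasedness and mean square consistency, at every continuity point of a bounded density. The kernel is a smooth probability density, and for consistency its characteristic function is assumed to decay at least as fast as that of the error. Our conditions on the bandwidth, the damping factor and the number of terms are implied by theirs. The proof uses Fourier inversion, one Gaussian integral and a termwise comparison of exponential series.

**Key words:** Deconvolution; Gaussian error; Kernel derivative estimator; Mean square consistency; Exponential series.

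## 1. INTRODUCTION

In the deconvolution problem a density has to be recovered from measurements that carry an additive error. The data are independent copies $Y_1,\dots,Y_n$ of

$$Y=X+Z,$$

where $X$ has an unknown density $f$, and $Z$ is independent of $X$ and normal with mean $0$ and known variance $\sigma^2>0$. Thus $Y$ has density $g=f*\varphi_\sigma$, where $\varphi_s$ denotes the $N(0,s^2)$ density.

The idea of recovering $f$ from a series in the even derivatives of $g$ goes back to Eddington (1913), and Rooney (1957) gave conditions under which the series inverts the Gauss transform. Liu and Taylor (1989) and Stefanski and Carroll (1990) studied kernel estimators defined by Fourier inversion, and Fan (1991) obtained optimal rates of convergence. Masry and Rice (1992) developed Gaussian deconvolution from estimated derivatives. The estimator of Cho and Park (1996) is of this last type, and their Theorems 2.4 and 2.5 state that it is asymptotically unbiased and consistent. Their proof treats the derivatives one at a time, using Rooney's theorem, the orthogonality of the Hermite polynomials and a Taylor expansion for each order.

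We prove both theorems without these tools. The whole linear combination acts on characteristic functions as multiplication by a partial sum of the exponential series. The omitted terms control the bias, the retained terms control the variance, and each group is bounded by a single exponential.

## 2. ESTIMATOR

Throughout, the kernel $K$ is a probability density which is bounded and has bounded derivatives of every order. Let $h>0$, $0<\tau<1$, and let $v\ge0$ be an integer. Put $K_h(x)=h^{-1}K(x/h)$ and

$$D=\sum_{k=0}^{v}a_k\frac{d^{2k}}{dx^{2k}},\qquad a_k=\frac{(-1)^k\sigma^{2k}\tau^k}{2^k\,k!}.$$

The estimator of Cho and Park is obtained by applying $D$ to the ordinary kernel estimate of $g$:

$$\hat f_n(x)=\frac1n\sum_{j=1}^n (DK_h)(x-Y_j). \tag{2.1}$$

We write $\phi_p(t)=\int e^{itx}p(x)\,dx$ for the characteristic function of a density $p$, and abbreviate

$$u=u(t)=\frac{\sigma^2t^2}{2},\qquad S_v(z)=\sum_{k=0}^v\frac{z^k}{k!}.$$

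The error $Z$ then has characteristic function $e^{-u}$, and

$$\frac1{2\pi}\int_{-\infty}^{\infty}e^{-cu}\,dt=\frac1{\sigma\sqrt{2\pi c}},\qquad c>0. \tag{2.2}$$

We begin with the action of $D$ on characteristic functions.

**Proposition 2.1.** Let $p$ be a continuous density with $|\phi_p(t)|\le Be^{-cu}$ for some constants $B,c>0$. Then, for every $x$,

$$Dp(x)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{-itx}S_v(\tau u)\,\phi_p(t)\,dt. \tag{2.3}$$

**Proof.** The decay of $\phi_p$ allows us to differentiate the Fourier inversion formula under the integral sign, and $a_k(-it)^{2k}=(\tau u)^k/k!$. ∎

Two inequalities for $S_v$ will be needed.

**Lemma 2.2.** If $z\ge0$ and $0<r\le1$, then

$$\text{(a)}\quad 0\le e^{rz}-S_v(rz)\le r^{v}e^{z},\qquad\qquad \text{(b)}\quad 0\le S_v(z/r)\le r^{-v}e^{z}.$$

**Proof.** Compare the coefficients of $z^k/k!$. For (a), use $r^k\le r^v$ when $k>v$. For (b), use $r^{-k}\le r^{-v}$ when $k\le v$. ∎

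We now compare the mean of the estimator with the smoothed density

$$f_{h,\tau}=f*K_h*\varphi_{\sigma\sqrt{1-\tau}}.$$

For the variance we assume that, for some constant $A$,

$$|\phi_K(t)|\le Ae^{-u}\quad\text{for all }t. \tag{2.4}$$

This holds with $A=\int|K_o|$ whenever $K=\varphi_\sigma*K_o$ with $K_o$ integrable.

**Proposition 2.3.** Let $f$ be any density and $x$ any point.

(a) The mean of the estimator satisfies

$$\bigl(E\hat f_n(x)-f_{h,\tau}(x)\bigr)^2\le\frac{\tau^{v}}{\pi\sigma^2(1-\tau)}. \tag{2.5}$$

(b) If (2.4) holds and $h\le1$, then

$$\operatorname{Var}\hat f_n(x)\le\frac{A^2}{2\pi\sigma^2\,nh^{4v+2}(1-\tau)}. \tag{2.6}$$

**Proof.** (a) Since the derivatives of $K$ are bounded, $E\hat f_n=(DK_h)*g=D(K_h*g)$. The continuous densities $K_h*g$ and $f_{h,\tau}$ have characteristic functions

$$\phi_f(t)\phi_K(ht)e^{-u}\qquad\text{and}\qquad\phi_f(t)\phi_K(ht)e^{-u}e^{\tau u}.$$

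Applying (2.3) to the first and Fourier inversion to the second gives

$$f_{h,\tau}(x)-E\hat f_n(x)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{-itx}\phi_f(t)\phi_K(ht)\,e^{-u}\bigl\{e^{\tau u}-S_v(\tau u)\bigr\}\,dt.$$

Here $|\phi_f|\le1$ and $|\phi_K|\le1$. By Lemma 2.2(a) with $r=\sqrt\tau$ and $z=\sqrt\tau\,u$, the expression in braces lies between $0$ and $\tau^{v/2}e^{\sqrt\tau\,u}$. Hence, by (2.2),

$$|E\hat f_n(x)-f_{h,\tau}(x)|\le\frac{\tau^{v/2}}{\sigma\sqrt{2\pi(1-\sqrt\tau)}}.$$

Squaring and using $2(1-\sqrt\tau)\ge1-\tau$ gives (2.5).

(b) Apply (2.3) to $K_h$ and replace $t$ by $t/h$. Then use (2.4), Lemma 2.2(b) with $r=h^2$ and $z=\tau u$, and (2.2). For every $y$ this gives

$$|DK_h(y)|\le\frac{A}{2\pi h}\int_{-\infty}^{\infty}S_v(\tau u/h^2)\,e^{-u}\,dt\le\frac{A}{h^{2v+1}\,\sigma\sqrt{2\pi(1-\tau)}}.$$

The summands in (2.1) are independent, so $\operatorname{Var}\hat f_n(x)\le n^{-1}\sup_y|DK_h(y)|^2$, and (2.6) follows. ∎

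From now on $h=h_n$, $\tau=\tau_n$ and $v=v(n)$ depend on $n$, and limits are taken as $n\to\infty$. The next two theorems are numbered as in Cho and Park.

**Theorem 2.4.** Let $f$ be bounded, and continuous at $x$. If

$$h_n\to0,\qquad\tau_n\to1,\qquad\frac{\tau_n^{v(n)}}{1-\tau_n}\to0, \tag{2.7}$$

then $E\hat f_n(x)\to f(x)$.

**Proof.** Let $U$ have density $K$ and be independent of $Z$. By bounded convergence,

$$f_{h_n,\tau_n}(x)=Ef\bigl(x-h_nU-\sqrt{1-\tau_n}\,Z\bigr)\to f(x).$$

By (2.5), $E\hat f_n(x)$ has the same limit. ∎

**Theorem 2.5.** In addition to the assumptions of Theorem 2.4, suppose that $K$ satisfies (2.4) and that

$$nh_n^{4v(n)+2}(1-\tau_n)\to\infty. \tag{2.8}$$

Then $E\bigl(\hat f_n(x)-f(x)\bigr)^2\to0$. In particular, $\hat f_n(x)\to f(x)$ in probability.

**Proof.** The bias tends to zero by Theorem 2.4. Since $h_n\le1$ for large $n$, the variance tends to zero by (2.6). ∎

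These statements contain those of Cho and Park, as a comparison of the hypotheses shows.

- *The density.* They take $f$ continuous in their Proposition 2.1 and bounded in their Lemma 2.2(b). Both of their theorems rest on these two results.
- *The kernel.* Their kernel is a smooth density like ours, and is also even with a finite second moment. For consistency they take $K=\varphi_\sigma*K_o$ in their Proposition 2.3(b), and apply to $K_o$ their lemma on bounded densities. For any density $K_o$, (2.4) holds with $A=1$.
- *The sequences.* The limits $h_n\to0$ and $\tau_n\to1$ are part of their definition of the estimator, and both of their theorems assume the third limit in (2.7). Their Theorem 2.5 assumes $nh_n^{4v(n)+2}(1-\tau_n)^2\to\infty$, which implies (2.8). Their further conditions, $h_n^2/(1-\tau_n)\to0$ for unbiasedness and $h_n^2/\{n(1-\tau_n)\}\to0$ for consistency, are not needed.

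## 3. EXAMPLE

The normal kernel $K=\varphi_s$ with $s\ge\sigma$ satisfies (2.4) with $A=1$. For $n\ge3$ take

$$v=\bigl\lceil\sqrt{\log n}\,\bigr\rceil,\qquad\tau_n=1-v^{-1/2},\qquad h_n=v^{-1/4}.$$

Since $v\log v=o(\log n)$, we have

$$\frac{\tau_n^v}{1-\tau_n}\le\sqrt v\,e^{-\sqrt v}\to0,\qquad nh_n^{4v+2}(1-\tau_n)^2=n\,v^{-v-3/2}\to\infty.$$

The estimator is therefore consistent at every continuity point of a bounded density.

In this example $h_n^2/(1-\tau_n)=1$. The sequences thus satisfy the conditions printed in Cho and Park's Theorem 2.5, but not those of their Theorem 2.4, which their proof of Theorem 2.5 invokes. The argument of Section 2 closes this gap.

The choice $v(n)=n$, $h_n=n^{-\alpha/2}$ with $\alpha>0$, suggested in their simulation section, gives $nh_n^{4v(n)+2}\to0$. It meets neither their variance condition nor (2.8), and we claim no consistency for it.

## 4. DISCUSSION

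The proof is short because the kernel smoothing is kept inside the comparison density $f_{h,\tau}$. That density is an average of translates of $f$, so its convergence needs no Taylor expansion and no inversion theorem for the Gauss transform. What remains of the bias is the tail of an exponential series, and no individual derivative of $g$ or $K$ has to be estimated.

The ingredients are classical. The identity $e^{-u}e^{\tau u}=e^{-(1-\tau)u}$ is the heat semigroup law which underlies the Abel summation of Eddington's series; see Hirschman and Widder (1955) and Rooney (1957) for the inversion theory. Lemma 2.2 is the exponential weighting device of Chernoff (1952), also known as Rankin's trick. Bounding a deconvolution kernel by the integral of the modulus of its Fourier transform is standard. The contribution here is to combine them for the estimator (2.1). The only earlier proof of these two theorems known to us is that of Cho and Park. The closest work before theirs is Masry and Rice (1992), whose full text we were unable to consult.

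Finally, Cho and Park do not name a class for $K_o$, and we have read it as a density, as their lemma requires. Their Theorem 2.5 remains true if $K_o$ is only a measurable function with $|K_o|\le M$, possibly not integrable. In that case $K=\varphi_\sigma*K_o$ is entire and $|K(x+iy)|\le Me^{y^2/(2\sigma^2)}$. For $k\ge1$, Cauchy's inequality on a circle of radius $\sigma\sqrt{2k}$ gives

$$|a_kK^{(2k)}(x)|\le M\tau^k\,\frac{(2k)!\,e^k}{k!\,(4k)^k}\le CM\tau^k$$

with an absolute constant $C\ge1$, because the fraction tends to $\sqrt2$ by Stirling's formula. The bound $CM\tau^k$ also holds for $k=0$. Summing over $k$ gives $|DK_h|\le CMh^{-2v-1}(1-\tau)^{-1}$ for $h\le1$. The variance therefore tends to zero under their condition $nh_n^{4v(n)+2}(1-\tau_n)^2\to\infty$, and Theorem 2.4 handles the bias as before.

## REFERENCES

(1) Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, **23**, 493-507.

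(2) Cho, W.-H. and Park, J.-S. (1996). The nonparametric deconvolution problem with Gaussian error distribution. *Journal of the Korean Statistical Society*, **25**, No. 2.

(3) Eddington, A.S. (1913). On a formula for correcting statistics for the effects of a known probable error of observation. *Monthly Notices of the Royal Astronomical Society*, **73**, 359-360.

(4) Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, **19**, 1257-1272.

(5) Hirschman, I.I. and Widder, D.V. (1955). *The Convolution Transform*. Princeton University Press.

(6) Liu, M.C. and Taylor, R.L. (1989). A consistent nonparametric density estimator for the deconvolution problem. *The Canadian Journal of Statistics*, **17**, 427-438.

(7) Masry, E. and Rice, J.A. (1992). Gaussian deconvolution via differentiation. *The Canadian Journal of Statistics*, **20**, 9-21.

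(8) Rooney, P.G. (1957). On the inversion of the Gauss transformation. *Canadian Journal of Mathematics*, **9**, 459-464.

(9) Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169-184.
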